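# Iterative Differentiation with Momentum: Sharp Convergence Analysis and Warm-Start Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative differentiation (ITD) estimates the hypergradient of a bilevel problem by backpropagating through the lower-level solver. Ji, Yang and Liang showed that $O(\kappa\log(\kappa/\delta))$ gradient steps give accuracy $\delta$, where $\kappa$ is the lower-level condition number. We ask how many steps are needed, under the same assumptions, when the solver is Nesterov's method. Its iterates converge on the time scale $\sqrt\kappa$. We prove that its worst-case hypergradient error nevertheless grows to $\exp(\Theta(\kappa^{7/16}))$, and that $\Theta(\kappa^{15/16}+\sqrt\kappa\log(1/\delta))$ steps are necessary and sufficient. We also determine the dependence on the initial lower-level gap. A warm start restores acceleration exactly when this gap is at most $\kappa^{-3}$, up to logarithms. Lowering the momentum does not help, and an intermediate value needs $\Omega(\kappa^{7/5})$ steps, more than gradient descent.

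## 1 Introduction

Hyperparameter optimization and meta-learning are commonly posed as the bilevel problem

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$

We consider the case where $g(x,\cdot)$ is strongly convex with condition number $\kappa$. There are two standard ways to estimate $\nabla\Phi$. Approximate implicit differentiation (AID) solves a linear system at an approximate minimizer. Iterative differentiation (ITD) backpropagates through the steps that produced this minimizer.

Ji, Yang and Liang (2021) analyzed both, and their bound on Hessian-vector products is smaller for AID by a factor $\sqrt\kappa$. However, their AID uses conjugate gradients, whereas their ITD unrolls plain gradient descent. The obvious way to close the gap is to add momentum to the unrolled loop. The asymptotic theory and the theory for quadratics both suggest that this gives depth $\widetilde O(\sqrt\kappa)$.

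- Our first question is what unrolling depth momentum actually requires on the problem class of Ji et al.

Their algorithm also starts each inner loop at the output of the previous one. For gradient descent, the quality of the starting point affects the depth bound only through a logarithm.

- Our second question is how good the warm start must be for the derivative to inherit the accelerated rate.

**Table 1.** Worst-case behavior of ITD. Here $\Delta$ is the initial lower-level gap, $\beta$ is the momentum, and $\delta$ is the hypergradient accuracy.

| Unrolled solver | Peak error | Depth |
|---|---|---|
| Gradient descent, $\Delta=1$ (Ji et al., 2021) | $\mathrm{poly}(\kappa)$ | $O(\kappa\log\frac\kappa\delta)$ |
| Chebyshev, quadratics only (Scieur et al., 2022) | $\mathrm{poly}(\kappa)$ | $O(\sqrt\kappa\log\frac\kappa\delta)$ |
| Nesterov, $\Delta=1$ (this paper) | $e^{\Theta(\kappa^{7/16})}$ | $\Theta(\kappa^{15/16}+\sqrt\kappa\log\frac1\delta)$ |
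| Nesterov, $\Delta\le\kappa^{-3}$ (this paper) | $\mathrm{poly}(\kappa)$ | $O(\sqrt\kappa\log\frac\kappa\delta)$ |
| $\beta=1-\kappa^{-1/5}$, $\Delta=1$ (this paper) | $e^{\Omega(\kappa^{3/5})}$ | $\Omega(\kappa^{7/5})$ |

### 1.1 Main Contributions

We answer both questions for Nesterov's method with matching upper and lower bounds. The required depth is

$$\Theta\Big(\min\{\kappa\Delta^{1/6},\ \kappa^{15/16}\Delta^{1/8}\}+\sqrt\kappa\log\tfrac1\delta\Big).$$

The upper bound comes from a stability estimate that needs no strong convexity. On a convex function with Lipschitz gradient and Hessian, $t$ momentum steps amplify an infinitesimal perturbation by at most $\exp(O(t^{7/8}))$. Continuity of the Hessian does not directly give this, because the iterates may move a constant distance at every step. We instead show that most stretches of the trajectory are nearly straight, and we control an energy in a frame that moves along each stretch.

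We then show that no smaller constant momentum improves the exponent $15/16$. For $\beta=1-\kappa^{-a}$ with $0<a<3/7$, the derivative converges polynomially more slowly than with no momentum.

Finally, we check that the warm start of Ji et al., with an outer stepsize of the same order as theirs, meets the threshold $\Delta\le\kappa^{-3}$. Their ITD algorithm with a Nesterov inner loop therefore matches their Hessian-vector bound for AID, up to a logarithm.

### 1.2 Related Work

**Convergence of unrolled derivatives:** Asymptotic convergence goes back to Gilbert (1992). Mehmood and Ochs (2020) obtained accelerated asymptotic rates for derivatives of the heavy-ball method. The nonasymptotic bounds of Grazzi et al. (2020), Ji et al. (2021) and Mehmood et al. (2026) use a globally contractive update, which an accelerated step generally is not. Scieur et al. (2022) identified a transient growth of the Jacobian error and named it the curse of unrolling. They treat quadratics under a commutativity assumption, where the transient is polynomial. We know of no earlier sharp bound for momentum on nonquadratic problems with Lipschitz Hessians.

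**Instability of momentum:** The closest work is Attia and Koren (2021). They proved that Nesterov's method for smooth convex functions can amplify a perturbation by $\exp(\Theta(t))$. Bolte et al. (2022) gave a strongly convex example on which derivatives of the heavy-ball method diverge. Both constructions have discontinuous Hessians. Our lower bounds borrow Attia and Koren's idea of alternating short curved stretches with long flat ones. The new work is to fit as many such stretches as possible into a convex function with a Lipschitz Hessian, and to prove that no other mechanism gives faster growth.

**Truncation and warm starts:** Backpropagating through only the last steps (Shaban et al., 2019) discards the early transient. Mehmood et al. (2026) observed that a warm start acts as an implicit truncation. Our results quantify how much of it Nesterov's method needs. A total cost with $\kappa^{3.5}$ dependence is already known for other bilevel methods; see Chen et al. (2026).

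## 2 Algorithms

We divide $f$ and $g$ by their smoothness constant, so that the inner stepsize is $1$. For fixed $x$ and $y_0$, the inner loop sets $v_0=0$ and runs

$$z_t=y_t+\beta v_t,\qquad v_{t+1}=\beta v_t-\nabla_yg(x,z_t),\qquad y_{t+1}=y_t+v_{t+1}.\tag{2}$$

The choice $\beta=0$ is gradient descent, and $\beta_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ is Nesterov's method. We write

$$T=\frac1{1-\beta},$$

so that $T=(\sqrt\kappa+1)/2$ when $\beta=\beta_*$. The ITD estimate of depth $D$ is $\widehat\nabla_D\Phi(x)=\frac{d}{dx}f(x,y_D(x))$, where $y_0$ is treated as a constant.

> **Algorithm 1** (ITD-BiO with momentum). For $k=0,\dots,K-1$:
> 1. Run $D$ steps of (2) at $x_k$. If $k>0$, start from the output of the previous inner loop.
> 2. Compute $\widehat\nabla_D\Phi(x_k)$ by backpropagation.
> 3. Set $x_{k+1}=x_k-\widehat\nabla_D\Phi(x_k)/(4L_\Phi)$, where $L_\Phi$ is a smoothness constant of $\Phi$.

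Write $\phi=g(x,\cdot)$, $H=\nabla^2\phi$ and $J_*=\partial y^*/\partial x$.

**Proposition 1.** Let $E_t=\partial y_t/\partial x-J_*$ and $\dot E_t=\partial v_t/\partial x$. Then $E_0=-J_*$, $\dot E_0=0$, and

$$\dot E_{t+1}=\beta\dot E_t-H(z_t)(E_t+\beta\dot E_t)-R_t,\qquad E_{t+1}=E_t+\dot E_{t+1},$$

where $R_t=H(z_t)J_*+\partial_x\nabla_yg(x,z_t)$.

We call a vector solution of the homogeneous recursion

$$\dot e_{t+1}=\beta\dot e_t-H(z_t)(e_t+\beta\dot e_t),\qquad e_{t+1}=e_t+\dot e_{t+1}\tag{3}$$

a *tangent solution*.

## 3 Definitions and Assumptions

We use the deterministic assumptions of Ji et al. (2021), with $L=1$.

**Assumption 1.** $g(x,\cdot)$ is $\mu$-strongly convex, and $\kappa=1/\mu\ge16$.

**Assumption 2.** $f$ is $M$-Lipschitz, and $\nabla f$ and $\nabla g$ are $1$-Lipschitz.

**Assumption 3.** $\nabla_x\nabla_yg$ is $\tau$-Lipschitz and $\nabla_y^2g$ is $\rho$-Lipschitz.

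The numbers $M,\tau,\rho>0$ are fixed. The letters $c,C$ and the asymptotic notation refer to positive constants that depend only on these numbers.

**Definition 1.** Given $\kappa,\beta,\Delta$, let $\mathcal E(D)$ be the supremum of $\|\widehat\nabla_D\Phi(x)-\nabla\Phi(x)\|$ over all problems satisfying Assumptions 1–3, in any dimension, and all $x,y_0$ with $g(x,y_0)-\min_yg(x,y)\le\Delta$. The *unrolling depth* is

$$D^*(\delta)=\min\{D:\mathcal E(D)\le\delta\}.$$

**Definition 2.** For $m,W>0$, let

$$B(m,W)=\min\{mW^{1/6},\ m^{7/8}W^{1/8}\}.$$

The first term attains the minimum exactly when $W\le m^{-3}$.

## 4 Main Results for Iterative Differentiation

### 4.1 Nesterov's Momentum

We first bound the growth of tangent solutions. Define an energy and a norm adapted to the time scale $n$:

$$W_t=\phi(y_t)-\min\phi+\tfrac12\|v_t\|^2,\qquad N_n(t)^2=\|\dot e_t\|^2+\langle e_t,H(y_t)e_t\rangle+n^{-2}\|e_t\|^2 .$$

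**Proposition 2.** Let $\phi$ be convex and $1$-smooth, with a minimizer and a $\rho$-Lipschitz Hessian. Let $\beta\in[0,1]$, and let $m\ge1$ be an integer. If $s\le t\le s+m$ and $W_s\le W$, then every tangent solution satisfies

$$N_m(t)\le\exp\big(C+C\,B(m,W)\big)\,N_m(s).$$

In particular, $\|\partial y_t/\partial y_0\|\le Ct\exp(Ct^{7/8}\Delta^{1/8})$ for $t\ge1$.

The exponent has the following informal explanation. On a typical stretch of $n$ out of $m$ steps, $\phi$ is affine along the chord up to an error $n^2W/m$. Convexity and Assumption 3 then limit the relevant oscillation of the Hessian to $(n^2W/m)^{1/3}$. Doubling a tangent solution in $n$ steps takes an oscillation of order $n^{-2}$. These quantities balance at $n=(m/W)^{1/8}$, which allows $m^{7/8}W^{1/8}$ doublings.

**Theorem 1.** Let $\beta=\beta_*$, $0<\Delta\le T$ and $B=B(T,\Delta)$. Then

$$\mathcal E(D)\le\kappa^C\exp\Big(CB-\frac{D}{4\sqrt\kappa}\Big)\quad\text{for all }D\ge0,$$

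$$\mathcal E(D)\ge c\exp\Big(cB-\frac{3D}{\sqrt\kappa}\Big)\quad\text{for all }D\ge3T.$$

Consequently, for $\delta\le c/\kappa$,

$$D^*(\delta)=\Theta\Big(\min\{\kappa\Delta^{1/6},\ \kappa^{15/16}\Delta^{1/8}\}+\sqrt\kappa\log\tfrac1\delta\Big).$$

One problem, with scalar $x$ and lower-level dimension $O(\log\kappa)$, gives the lower bound for all $D\ge3T$ at once.

**Corollary 1 (cold start).** Let $\beta=\beta_*$ and $\Delta=1$. For large $\kappa$ and $\delta\le c$,

$$\sup_D\mathcal E(D)=\exp\big(\Theta(\kappa^{7/16})\big),\qquad D^*(\delta)=\Theta\big(\kappa^{15/16}+\sqrt\kappa\log\tfrac1\delta\big).$$

Both statements remain true if the gap condition in Definition 1 is replaced by $\|y_0-y^*(x)\|\le1$.

**Corollary 2 (warm-start threshold).** Let $\beta=\beta_*$ and $\Delta\le T$. As $\kappa\to\infty$, we have $D^*(\kappa^{-2})=O(\sqrt\kappa\log\kappa)$ if and only if $\Delta=O(\kappa^{-3}\log^6\kappa)$.

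For $\Delta=\kappa^{-a}$, the exponent of $\kappa$ in the depth is $15/16-a/8$ for $0\le a\le3/2$. It is $1-a/6$ for $3/2\le a\le3$, and $1/2$ for $a\ge3$.

### 4.2 Smaller Momentum

One might hope that some momentum between $0$ and $\beta_*$ balances speed and stability better. The next result rules this out.

**Theorem 2.** Let $\Delta=1$, $\beta\in[0,\beta_*]$ and $\delta\le c$. Then

$$D^*(\delta)\ge c\,\frac\kappa T\Big(T^{7/8}+\min\big\{T^3,(\kappa/T)^{3/4}\big\}+\log\frac1\delta\Big).$$

Since $T\le\sqrt\kappa$, every such $\beta$ needs $\Omega(\kappa^{15/16}+\sqrt\kappa\log(1/\delta))$ steps. Hence $\beta_*$ is optimal in this range, up to a constant factor. For $T=\kappa^a$ with $0<a<3/7$, the bound is polynomially larger than $\kappa$. It reaches $\kappa^{7/5}$ at $a=1/5$. We do not claim that Theorem 2 is tight for each individual $\beta<\beta_*$.

## 5 Application to Warm-Started Bilevel Optimization

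Under Assumptions 1–3, $\nabla\Phi$ is $O(\kappa^3)$-Lipschitz (Ghadimi and Wang, 2018, Lemma 2.2; Ji et al., 2021, Lemma 2). We take $L_\Phi=C\kappa^3$ with $C$ sufficiently large.

**Theorem 3.** Let $\epsilon\in(0,1]$. Run Algorithm 1 with $\beta=\beta_*$ and $D=\lceil C\sqrt\kappa\log(\kappa/\epsilon)\rceil$, and suppose that the first inner loop starts with gap at most $\kappa^{-3}$. Then every inner loop does, and

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{16L_\Phi(\Phi(x_0)-\inf\Phi)}{K}+\frac{3\epsilon}4 .$$

When $\Phi(x_0)-\inf\Phi=O(1)$, bringing the left side below $\epsilon$ therefore costs:

- Gradients: $O(\kappa^3\epsilon^{-1})$ of $f$ and $\widetilde O(\kappa^{3.5}\epsilon^{-1})$ of $g$.
- Jacobian- and Hessian-vector products: $\widetilde O(\kappa^{3.5}\epsilon^{-1})$ of each.

The initial condition is reached from a constant gap by $O(\sqrt\kappa\log\kappa)$ steps that are not differentiated. Theorem 3 lies in the local regime, where the analysis is routine. Corollary 2 shows that a polynomially larger starting gap would not give the same guarantee for the inner loop.

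## 6 Conclusion

We determined the unrolling depth of Nesterov's method under the standard bilevel assumptions, including its dependence on the starting gap. From a cold start, momentum improves the exponent of $\kappa$ only from $1$ to $15/16$, and it can make the hypergradient error exponentially large along the way. A starting gap of order $\kappa^{-3}$ removes both effects. Our lower bounds concern full backpropagation through iteration (2). They do not apply to truncated backpropagation or to other solvers.

---

# Supplementary Materials

## A Supporting Lemmas

In Sections A and B, $\phi$ is as in Proposition 2 and $\gamma=1-\beta$. The letter $G$ denotes a nonnegative function that differs from $\phi$ by an affine function.

**Lemma 1.** For all $y,d$:

1. $G(y+d)\le2G(y)+\|d\|^2$.
2. $G(y+d)\le2G(y)+\langle d,H(y)d\rangle+\rho\|d\|^3$.
3. $\langle d,H(y)d\rangle\le4G(y)+4G(y+d)+\rho\|d\|^3$.
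4. $G(y+2d)\le18G(y)+16G(y+d)+12\rho\|d\|^3$.

*Proof.* For (1) and (2), expand $G(y+d)+G(y-d)$ at $y$ and drop $G(y-d)\ge0$. For (3), Taylor's theorem shows that $G(y+d)-2G(y+d/2)+G(y)$ differs from $\frac14\langle d,H(y)d\rangle$ by at most $\frac5{24}\rho\|d\|^3$. Now use $G(y+d/2)\ge0$. Part (4) follows from (2), applied to $2d$, and (3). ∎

**Lemma 2.** The energy $W_t$ is nonincreasing. Moreover, the numbers

$$\sigma_t=\|\nabla\phi(y_t)\|^2+\|\nabla\phi(z_t)\|^2+\gamma^2\|v_t\|^2$$

satisfy $\sum_{t\ge s}\sigma_t\le CW_s$ and $\|v_{t+1}-v_t\|^2\le2\sigma_t$.

*Proof.* A convex $1$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle+\tfrac12\|\nabla\phi(y')-\nabla\phi(y)\|^2 .$$

Adding the cases $(y',y)=(y_t,z_t)$ and $(z_t,y_{t+1})$ gives

$$W_{t+1}\le W_t-\tfrac{1-\beta^2}2\|v_t\|^2-\tfrac12\|\nabla\phi(y_t)-\nabla\phi(z_t)\|^2-\tfrac12\|\nabla\phi(y_{t+1})\|^2 .$$

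Sum over $t\ge s$, and use $\gamma^2\le1-\beta^2$ and $\|\nabla\phi(y_s)\|^2\le2W_s$. The last claim follows from $v_{t+1}-v_t=-\gamma v_t-\nabla\phi(z_t)$. ∎

**Lemma 3 (energy in a moving frame).** Let $z=y+\beta v$, $v^+=\beta v-\nabla G(z)-b$ and $y^+=y+v^+$. Then for every vector $u$,

$$G(y^+)+\tfrac12\|v^+-u\|^2\le G(y)+\tfrac12\|\beta v-u\|^2+\langle\nabla G(z),u\rangle-\langle b,v^+-u\rangle .$$

*Proof.* Put $a=\nabla G(z)+b$, so that $y^+=z-a$. Smoothness and convexity give

$$G(y^+)\le G(z)-\langle\nabla G(z),a\rangle+\tfrac12\|a\|^2\le G(y)+\langle\nabla G(z),v^+\rangle+\tfrac12\|a\|^2.$$

Add the identity $\frac12\|v^+-u\|^2=\frac12\|\beta v-u\|^2-\langle a,v^+-u\rangle-\frac12\|a\|^2$. ∎

We also use the standard potential inequality for Nesterov's method (d'Aspremont et al., 2021, Chapter 4).

**Lemma 4.** Let $\phi$ be $1$-smooth and $\mu$-strongly convex, and let $\beta=\beta_*$. From any state $(y,v)$, one step of (2) multiplies

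$$V=\phi(y)-\min\phi+\tfrac\mu2\|y+(\sqrt\kappa-1)v-y^*\|^2$$

by at most $1-1/\sqrt\kappa$.

Both $y$ and $y+(\sqrt\kappa-1)v$ lie within $\sqrt{2\kappa V}$ of $y^*$, and $y+\beta v$ lies between them. Therefore

$$\|y-y^*\|\le\sqrt{2\kappa V},\qquad\|y+\beta v-y^*\|\le\sqrt{2\kappa V},\qquad\|v\|^2\le32V.\tag{4}$$

## B Proofs of Propositions 1 and 2

Proposition 1 follows by differentiating (2) and substituting $\partial z_t/\partial x=J_*+E_t+\beta\dot E_t$.

For Proposition 2, note that one step of (3) multiplies the Euclidean norm of $(e,\dot e)$ by at most $4$. Hence, for $n\le m$ and $s\le t$,

$$N_m\le N_n\le\frac mnN_m,\qquad N_n(t)\le2n\,4^{t-s}N_n(s).\tag{5}$$

### B.1 Straight Stretches

Let $\nu\in(0,1)$ be a small constant, fixed in Lemma 5. Given an integer $n\ge1$, put $\eta=\nu n^{-3}$.

Call a time $t$ *$n$-straight* if there are a point $p$ and a vector $u$ such that, with

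$$G(y)=\phi(y)-\phi(p)-\langle\nabla\phi(p),y-p\rangle,\qquad c_r=y_t+(r-t)u,$$

each of the following quantities is at most $\nu\eta^2$:

$$G(c_t),\quad G(c_{t+4n}),\quad n^2\|\nabla\phi(p)\|^2,\quad n^2\gamma^2\|u\|^2,\quad\max_{t\le r\le t+2n}\|v_r-u\|^2.\tag{6}$$

By convexity, $G(c_r)\le\nu\eta^2$ then holds for all $r\in[t,t+4n]$.

**Lemma 5.** If $\nu$ is small enough, $t$ is $n$-straight, and $t\le s\le s'\le t+2n$, then $N_n(s')\le CN_n(s)$.

*Proof.* The constants in this proof do not depend on $\nu$. By (5), we may assume that $n$ exceeds a large constant. We first consider any tangent solution with $N_n(r)\le\eta$ on $[s,s']$. Put

$$\hat y_r=y_r+e_r,\quad\hat v_r=v_r+\dot e_r,\quad\hat z_r=\hat y_r+\beta\hat v_r,\quad U_r=G(\hat y_r)+\tfrac12\|\hat v_r-u\|^2 .$$

*Step 1: the perturbed sequence nearly follows (2).* Adding (2) and (3) gives

$$\hat v_{r+1}=\beta\hat v_r-\nabla\phi(z_r)-H(z_r)(\hat z_r-z_r)=\beta\hat v_r-\nabla G(\hat z_r)-b_r,$$

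where the second equality defines $b_r$. Since $\|\hat z_r-z_r\|\le2n\eta$,

$$\|b_r\|\le\|\nabla\phi(p)\|+\tfrac\rho2(2n\eta)^2\le C\sqrt\nu\,\eta/n .$$

We also have $\|\hat v_r-u\|\le2\eta$ and $\beta\hat v_r-u=\beta(\hat v_r-u)-\gamma u$. Lemma 3 and (6) give, for $s\le r<s'$,

$$U_{r+1}\le U_r+\langle\nabla G(\hat z_r),u\rangle+C\sqrt\nu\,\eta^2/n.\tag{7}$$

*Step 2: convexity controls the inner product.* Let

$$d=\hat z_r-c_{r+1}=(y_r-c_r)+e_r+\beta(\hat v_r-u)-\gamma u .$$

Then $\|d\|\le6n\eta$, so $\|d\|^3\le C\nu\eta^2$. The point $\hat z_r+nu$ is the midpoint of $c_{r+1}+2d$ and $c_{r+1+2n}$. Convexity, $G\ge0$ and Lemma 1(4) yield

$$n\langle\nabla G(\hat z_r),u\rangle\le G(\hat z_r+nu)\le8G(\hat z_r)+C\nu\eta^2 .$$

By Lemma 1(1),

$$G(\hat z_r)\le2G(\hat y_{r+1})+\|\beta\hat v_r-\hat v_{r+1}\|^2\le C(U_r+U_{r+1}+\nu\eta^2).$$

Thus (7) becomes $U_{r+1}\le U_r+\frac Cn(U_r+U_{r+1}+\sqrt\nu\,\eta^2)$. Since $n$ is large, we can absorb $U_{r+1}$ on the left. Iterating for at most $2n$ steps gives

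$$U_r\le C(U_s+\sqrt\nu\,\eta^2)\qquad(s\le r\le s').\tag{8}$$

*Step 3: return to the norm.* Apply (8) to the zero tangent solution on $[t,t+2n]$. Its initial value satisfies $U_t\le2\nu\eta^2$, so $G(y_r)\le C\sqrt\nu\,\eta^2$ on that interval.

Now scale a nonzero tangent solution so that $\max_{s\le r\le s'}N_n(r)=\eta$. Then $\|e_r\|^3\le\nu\eta^2$. Parts (2) and (3) of Lemma 1 give

$$U_s\le N_n(s)^2+C\sqrt\nu\,\eta^2,\qquad\|\dot e_r\|^2+\langle e_r,H(y_r)e_r\rangle\le C(U_r+\sqrt\nu\,\eta^2).$$

Also, $\|e_r\|/n\le\|e_s\|/n+2\max_{s\le j\le s'}\|\dot e_j\|$. Together with (8), these bounds give

$$\eta^2\le CN_n(s)^2+C\sqrt\nu\,\eta^2 .$$

Choose $\nu$ so that $C\sqrt\nu\le1/2$. Then $N_n(s')\le\eta\le CN_n(s)$. ∎

**Lemma 6.** If $W_s\le W$, then at most $Cn^8W$ times $t\ge s$ fail to be $n$-straight.

*Proof.* Put $k=4n$, $Y_t=y_{t+k}-y_t$ and

$$Q_t=\langle\nabla\phi(y_{t+k})-\nabla\phi(y_t),Y_t\rangle\ge0 .$$

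Summation by parts writes $\sum_{t=s}^{s'}Q_t$ as $\sum_{t=s+k}^{s'}\langle\nabla\phi(y_t),Y_{t-k}-Y_t\rangle$ plus at most $2k$ boundary terms. Each boundary term is at most $2kW$, because all gradients $\nabla\phi(y_t)$ and all velocities have norm at most $\sqrt{2W}$.

The sequence $Y_t-Y_{t-k}$ is a sum of $k^2$ shifts of the sequence $v_{t+1}-v_t$. By Lemma 2, its $\ell^2$ norm is at most $Ck^2\sqrt W$. Cauchy–Schwarz now gives $\sum_{t\ge s}Q_t\le Cn^2W$. Hence

$$\Gamma_t:=Q_t+n^2\sigma_t+n\sum_{r=t}^{t+4n}\sigma_r\qquad\text{satisfies}\qquad\sum_{t\ge s}\Gamma_t\le Cn^2W .$$

In (6), take $p=y_t$ and $u=Y_t/k$, which is the average of $v_{t+1},\dots,v_{t+k}$. Then $G(c_t)=0$, $G(c_{t+4n})\le Q_t$ and $\|\nabla\phi(p)\|^2\le\sigma_t$. Moreover,

$$\gamma^2\|u\|^2\le\frac1k\sum_{r=t}^{t+k}\sigma_r,\qquad\|v_r-u\|^2\le\Big(\sum_{j=t}^{t+k-1}\|v_{j+1}-v_j\|\Big)^2\le2k\sum_{j=t}^{t+k}\sigma_j .$$

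So every quantity in (6) is at most $8\Gamma_t$. A time that is not $n$-straight therefore has $\Gamma_t>\nu^3n^{-6}/8$, and the count follows. ∎

### B.2 Proof of Proposition 2

Shift time so that $s=0$, and write $B=B(m,W)$. If $W>m$, then $B\ge m$ and (5) suffices.

*Case $W\le m^{-3}$.* In (6), let $p$ be a minimizer and let $u=0$. Every quantity there is at most $2W$, so all times are $n$-straight whenever $n\le cW^{-1/6}$. Take $n=\min\{m,\lfloor cW^{-1/6}\rfloor\}$. If this is zero, then $m$ is bounded and (5) suffices. Otherwise, Lemma 5 and (5) give

$$N_m(t)\le C^{\lceil m/n\rceil}\,\frac mn\,N_m(0),$$

and $m/n\le C(1+B)$.

*Case $m^{-3}<W\le m$.* Let $n_0$ be the largest power of two not exceeding $(m/W)^{1/8}$. Then $n_0\le m/n_0\le2B$ and $n_0^7W\le m/n_0$.

For a power of two $n$ and $j\ge1$, call $[jn,(j+1)n]$ *good* if $[(j-1)n,jn)$ contains an $n$-straight time, and *bad* otherwise. Lemma 5 applies on every subinterval of a good interval. By Lemma 6, there are at most $Cn^7W$ bad intervals of length $n$.

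Cover $[n_0,m]$ by at most $m/n_0$ such intervals of length $n_0$. Bisect the bad intervals until every piece is good or has length one. For $n<n_0$, each final piece of length $n$ has a bad parent, so there are at most $Cn^7W$ of them.

By Lemma 5 and (5), a final piece of length $n$, or any part of it, multiplies $N_{n_0}$ by at most $Cn_0/n$. The logarithm of the total factor is therefore at most

$$C\frac m{n_0}+C\sum_{n<n_0}n^7W\log\frac{Cn_0}n\le C\frac m{n_0}+Cn_0^7W\le CB,$$

where the sum runs over powers of two. By (5), the initial interval $[0,n_0]$ and the conversion between $N_{n_0}$ and $N_m$ each cost a further factor of at most $e^{CB}$. ∎

## C Construction of Hard Problems

Throughout this section, $\beta\in[0,\beta_*]$. Let $q\ge q'\ge0$ be the roots of

$$z^2-(1-\mu)\big((1+\beta)z-\beta\big).$$

They are real because $\beta\le\beta_*$. We have $(1-q)(1-q')=\mu$ and $qq'=(1-\mu)\beta$, so $q'\le\sqrt\beta\le1-\frac1{2T}$. With $\pi=q'/q$, it follows that

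$$0<1-q\le\frac{2T}\kappa\le\frac2T,\qquad q\ge e^{-3T/\kappa},\qquad1-\frac2T\le\pi\le1.\tag{9}$$

All hard problems have a scalar $x$ and a distinguished lower-level coordinate $w$ with $w^*(x)=x$. We take $f=\min\{M,1\}\sin w$, evaluate at $x=0$, and start at $w_0=0$. The coordinate $w$ will stay at $0$, so the hypergradient error is $\min\{M,1\}|e_D|$, where $e_t=1-\partial w_t/\partial x$.

The Hessian at the $t$-th query point will be block diagonal, with $ww$-entry $\mu+(1-\mu)k_t$ for some $k_t\ge0$. Then $e_0=e_{-1}=1$ and

$$e_{t+1}=(1-k_t)(1-\mu)\big((1+\beta)e_t-\beta e_{t-1}\big).$$

Substituting $e_t=q^tu_t$ and $\dot u_t=u_t-u_{t-1}$ gives

$$\dot u_{t+1}=\pi\dot u_t-k_t(u_t+\pi\dot u_t),\qquad u_0=1,\quad\dot u_0=1-q.\tag{10}$$

The simplest example is $g=\frac\mu2(w-x)^2$. Here $k_t=0$ and $u_t\ge1$, so for every $\Delta$ and $D$,

$$\mathcal E(D)\ge c\,e^{-3DT/\kappa}.\tag{11}$$

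### C.1 Amplification along a Trajectory

The remaining coordinates serve as a clock that switches $k_t$ on and off. A *carrier* consists of a function $h$ with minimum $h(0)=0$, a starting point $\xi_0$, and a positive semidefinite matrix $A$, such that

$$\mu I+A\preceq\nabla^2h\preceq\tfrac14I$$

and $\nabla^2h$ is $\frac16\min\{\rho,\tau\}$-Lipschitz. Let $z_t$ be the query points of (2) on $h$ from $\xi_0$, and write $\|d\|_A=\langle d,Ad\rangle^{1/2}$.

**Lemma 7.** For each $c_0\in(0,1/2]$ there is $\Lambda_0=\Lambda_0(c_0,\rho,\tau)$ with the following property. Suppose that a carrier, an integer $n$, and numbers $S,\varrho$ satisfy

$$n\ge\Lambda_0,\qquad\Lambda_0n\le T\le S,\qquad n^3\varrho\ge\Lambda_0,\qquad n^2\|A\|\le3.\tag{12}$$

Suppose also that, for all integers $t\in[S,2S]$ and $t'\ge0$,

$$\|z_t-z_{t'}\|_A\ge2\varrho\ \text{ if }|t-t'|\ge n,\qquad\|z_t-z_{t'}\|_A\le\varrho/2\ \text{ if }|t-t'|\le c_0n.\tag{13}$$

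Then some problem satisfying Assumptions 1–3, with initial gap $h(\xi_0)$ and initial distance $\|\xi_0\|$, has hypergradient error at least

$$c\,2^{\lfloor S/(\Lambda_0n)\rfloor}e^{-3DT/\kappa}\qquad\text{for all }D\ge3S.$$

*Proof.* Put $c_1=c_0/100$, $\ell=\lceil50n/c_1\rceil$ and $P=2n+\ell$. For large $\Lambda_0$ we have $P\le\Lambda_0n$ and, by (9), $\pi^P\ge0.9$. Let $t_j=\lceil S\rceil+jP$ for $0\le j<\lfloor S/P\rfloor$. These times lie in $[S,2S]$.

*Step 1: the function.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Fix a smooth $\chi$, supported in $[-2,2]$, with $\chi(w)=w^2/2$ on $[-1,1]$. For a small constant $\rho_0>0$, define

$$\alpha=\frac{1-\mu}{100n^2},\qquad r=\frac{2\alpha\|\chi''\|_\infty}{\rho_0},\qquad a(\xi)=\alpha\sum_j\chi_0\Big(\frac{\|\xi-z_{t_j}\|_A^2}{\varrho^2}\Big).$$

Let $\psi(0)=\psi'(0)=0$ and $\psi''(w)=\min\{\rho_0|w|,1/8\}$. Set

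$$\Psi(\xi,w)=h(\xi)+\frac\mu2w^2+\psi(w)+a(\xi)\,r^2\chi(w/r),\qquad g(x,\xi,w)=\Psi(\xi,w-x).$$

By (13), at most one summand of $a$ is nonzero at any point. Hence $0\le a\le\alpha$ and

$$|\nabla^ia(\xi)[d,\dots,d]|\le C\alpha(\|d\|_A/\varrho)^i\qquad(i=1,2,3).\tag{14}$$

*Step 2: smoothness.* Consider the last term of $\Psi$. Its third derivative in $w$ is at most $\alpha\|\chi'''\|_\infty/r$, which is an absolute multiple of $\rho_0$. By (12) and (14), replacing one derivative in $w$ by a derivative in $\xi$ multiplies this bound by at most

$$Cr\|A\|^{1/2}/\varrho\le C/(n^3\varrho)\le C/\Lambda_0 .$$

For the same reason, the Hessian of this term has norm $O(\alpha)$.

Choose $\rho_0$ small and then $\Lambda_0$ large. Then $\|\nabla^2\Psi\|\le1/2$, and $\nabla^2\Psi$ is $\frac13\min\{\rho,\tau\}$-Lipschitz. The map $(x,\xi,w)\mapsto(\xi,w-x)$ has norm $\sqrt2$, so $g$ satisfies Assumptions 2 and 3.

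*Step 3: strong convexity.* Only the region $|w|\le2r$ needs checking. For large $\Lambda_0$, we have $\psi''(w)=\rho_0|w|$ there. The term $a(\xi)\chi''(w/r)$ is nonnegative for $|w|\le r$, and is at least $-\rho_0r/2$ otherwise. Also $|r\chi'(w/r)|\le C|w|$. Thus, in a direction $(d,d_w)$, the quadratic form of $\nabla^2\Psi-\mu I$ is at least

$$\|d\|_A^2+\frac{\rho_0|w|}2d_w^2-\frac{C\alpha r^2}{\varrho^2}\|d\|_A^2-\frac{C\alpha|w|}\varrho\|d\|_A|d_w|\ \ge\ \Big(1-\frac{C\alpha^3}{\varrho^2}\Big)\|d\|_A^2 .$$

The inequality uses Young's inequality and $|w|\le2r\le C\alpha$. The right side is nonnegative because $\alpha^3/\varrho^2\le\Lambda_0^{-2}$. This proves Assumption 1.

*Step 4: the trajectory.* We have $\Psi(\xi,0)=h(\xi)$ and $\partial_w\Psi(\xi,0)=0$. Hence $y^*(x)=(0,x)$, and the query points from $(\xi_0,0)$ at $x=0$ are $(z_t,0)$. The Hessian there is block diagonal, so (10) holds with $k_t=a(z_t)/(1-\mu)$.

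By (13), $k_t$ vanishes outside the windows $t_j-n\le t<t_j+n$. In each window,

$$0\le k_t\le\frac1{100n^2},\qquad\sum_tk_t\ge\frac{c_1}n .$$

*Step 5: each window doubles $|u_t|$.* We claim that at the start of every window,

$$u\ne0\quad\text{and}\quad|\dot u|\le\frac{c_1}{8n}|u|.\tag{15}$$

This holds for the first window, where $u\ge1$ and $0\le\dot u\le2/T$.

Assume (15) at the start of a window, and scale so that $u=1$. By induction over its $2n$ steps, $|u_t-1|\le0.1$ and $|\dot u_t|\le1/(20n)$. Indeed, while these bounds hold we have $u_t+\pi\dot u_t\in[0.85,1.15]$, so (10) gives

$$|\dot u_{t+1}|\le\frac{c_1}{8n}+\frac{1.15\cdot2n}{100n^2}\le\frac1{20n}.$$

Summing the increments then gives $|u_{t+1}-1|\le0.1$. At the end of the window,

$$\dot u\le\frac{c_1}{8n}-0.9\cdot0.85\,\frac{c_1}n\le-\frac{c_1}{2n}.$$

Call this value $-b$, and note that $\ell b\ge25$. The next $\ell$ steps have $k_t=0$. After them,

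$$u\le1.1-0.9\ell b\le-\ell b/2\le-2,\qquad-b\le\dot u\le0 .$$

Thus $|u|$ has at least doubled, and $|\dot u|/|u|\le2/\ell$ restores (15).

The last such stretch ends by time $3S$. At that point $u$ and $\dot u$ have the same sign, so $|u_t|$ never decreases afterwards. The lemma follows from $e_D=q^Du_D$ and (9). ∎

### C.2 A Self-Avoiding Carrier

A single oscillator returns close to its earlier positions, which violates (13). We therefore use several frequencies. Put

$$R(\theta)=\frac{2\beta}{1+\beta}\cos\theta,\qquad\lambda(\theta)=\sin^2\theta+\Big(\frac{1-\beta}{1+\beta}\Big)^2\cos^2\theta .$$

On the quadratic $\lambda(\theta)\xi^2/2$, iteration (2) has characteristic roots $R(\theta)e^{\pm i\theta}$.

**Lemma 8.** Let $\Lambda$ exceed a large absolute constant, and let $n\ge\Lambda$ and $T\ge\Lambda n$. Put $\omega=\min\{T^{-1/2},1/n\}$. Fix a phase $\vartheta$, and let $X_t(\theta)=R(\theta)^t\cos(t\theta+\vartheta)$. There are $m=O(\log T)$ frequencies $\theta_i\in[\omega,2\omega]$ such that

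$$\operatorname{dist}(t,t')=\Big(\frac1m\sum_{i=1}^m\big(X_t(\theta_i)-X_{t'}(\theta_i)\big)^2\Big)^{1/2}$$

has the following properties, with absolute constants:

- $\operatorname{dist}(t,t')\le C\omega|t-t'|$ for all $t,t'\ge0$.
- $\operatorname{dist}(t,t')\ge c\,\omega n$ whenever $t\in[T,2T]$, $t'\ge0$ and $|t-t'|\ge n$.

*Proof.* We have $\omega T\ge\Lambda$, and $1-C/T\le R\le1-1/(2T)$ on $[\omega,2\omega]$. So $|Re^{i\theta}-1|\le C\omega$. With $k=|t-t'|$, this gives

$$|X_t-X_{t'}|\le C\min\{1,k\omega\},\tag{16}$$

which proves the first property.

Let $\theta$ be uniform on $[\omega,2\omega]$, and let $t\in[T,2T]$, so that $R^t\ge c$. We claim that

$$\mathbb E(X_t-X_{t'})^2\ge c\min\{1,k\omega\}^2.\tag{17}$$

The function $R^j$ is nonincreasing with values in $[0,1]$. By the second mean value theorem, $|\mathbb E[R^j\cos(l\theta+\vartheta')]|\le2/(l\omega)$ for all $j\ge0$, $l\ge1$ and every phase $\vartheta'$. The product formulas for cosines then give

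$$\mathbb E(X_t-X_{t'})^2\ge\mathbb EX_t^2-2\,\mathbb EX_tX_{t'}\ge c-\frac C{\omega T}-\frac C{k\omega}.$$

This proves (17) when $k\omega\ge C_0$, for a suitable absolute constant $C_0$.

Suppose instead that $k\omega\le C_0$. Since $|R^t-R^{t'}|\le Ck/T\le Ck\omega/\Lambda$,

$$X_t-X_{t'}=\pm2R^t\sin\Big(\frac{(t+t')\theta}2+\vartheta\Big)\sin\frac{k\theta}2+O(k\omega/\Lambda).$$

The function $\sin^2(k\theta/2)$ has mean at least $c(k\omega)^2$. Its supremum and total variation are at most $C(k\omega)^2$. Integration by parts therefore gives

$$\mathbb E\Big[\sin^2\Big(\frac{(t+t')\theta}2+\vartheta\Big)\sin^2\frac{k\theta}2\Big]\ge\Big(c-\frac C{\omega T}\Big)(k\omega)^2 .$$

For large $\Lambda$, this proves (17) in the remaining case.

Now draw $m=\lceil C\log T\rceil$ independent frequencies. By (16), (17), Hoeffding's inequality and a union bound, some draw satisfies $\operatorname{dist}(t,t')\ge c\min\{1,k\omega\}$ for all $O(T^3)$ pairs with $t\in[T,2T]$ and $t'\le T^2$. For $t'>T^2$, the function $X_{t'}$ differs from $X_{\lfloor T^2\rfloor}$ by at most $Ce^{-T/2}$, so $\operatorname{dist}(t,t')\ge c$ there as well. Since $n\omega\le1$, the second property follows. ∎

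**Lemma 9.** For $0<\Delta\le T$ and $D\ge3T$,

$$\mathcal E(D)\ge c\exp\big(cB(T,\Delta)-3DT/\kappa\big).$$

*Proof.* Write $B=B(T,\Delta)$, which is at most $T$, and let $\Lambda$ be a large constant. If $B<2\Lambda^2$, use (11). Otherwise, $n=\lceil\Lambda T/B\rceil$ satisfies the hypotheses of Lemma 8. Take its frequencies for $\vartheta=0$, put $\lambda_i=\lambda(\theta_i)$, and define

$$h(\xi)=\frac12\sum_i\lambda_i\xi_i^2,\qquad A=\frac12\nabla^2h,\qquad(\xi_0)_i=\Big(\frac{2\Delta}{m\lambda_i}\Big)^{1/2}.$$

Since $\omega\ge\Lambda/T$ and $\mu\le T^{-2}$, we have $2\mu\le\lambda_i\le5\omega^2$. So this is a carrier, with $h(\xi_0)=\Delta$ and $n^2\|A\|\le3$.

The $i$-th coordinate of $z_t$ is $p_t(\theta_i)(\xi_0)_i$, where $p_0=1$ and $p_1=1-(1+\beta)\lambda(\theta)$. Solving the recurrence gives

$$p_t=R^t\Big(\cos t\theta+\frac{p_1/R-\cos\theta}{\sin\theta}\sin t\theta\Big).\tag{18}$$

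Each of $p_1$, $R$ and $\cos\theta$ is $1-O(1/T)$, so the fraction is $O(1/(\omega T))$. This is $O(\omega n/\Lambda)$, because $n\omega^2T=\min\{n,T/n\}\ge\Lambda$. Hence

$$\|z_t-z_{t'}\|_A=\sqrt\Delta\,\big(\operatorname{dist}(t,t')+O(\omega n/\Lambda)\big).$$

By Lemma 8, condition (13) holds with $S=T$, $\varrho=c\sqrt\Delta\,\omega n$ and an absolute $c_0$. Finally, the choice of $n$ gives

$$(n^3\varrho)^2=c^2\Delta\min\{n^8/T,\ n^6\}\ge c^2\Lambda^6 .$$

So (12) holds for large $\Lambda$. Since $T/n\ge B/(2\Lambda)$, Lemma 7 completes the proof. ∎

## D Proofs of Theorem 1 and Its Corollaries

### D.1 Proof of Theorem 1

The lower bound on $\mathcal E(D)$ follows from Lemma 9. For the upper bound, the potential in Lemma 4 starts at $V_0\le2\Delta$. By that lemma and (4),

$$W_t\le34\Delta e^{-t/\sqrt\kappa},\qquad\max\{\|y_t-y^*\|,\|z_t-y^*\|\}\le2\sqrt{\kappa\Delta}\,e^{-t/(2\sqrt\kappa)}.\tag{19}$$

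Let $m=\lceil\sqrt\kappa\rceil$. Let $t_1$ be the first nonnegative multiple of $m$ at which the last bound in (19) is at most $\mu/(6\rho)$. Then

$$t_1/m\le C+\log(1+\kappa^3\Delta)\le C(1+B).$$

For the second inequality, note that $\kappa^3\Delta\le64B^6$ if $\Delta\le T^{-3}$. Otherwise $B\ge\sqrt T$ and $\kappa^3\Delta\le64T^7$.

*Before $t_1$.* By Proposition 2 and (19), any part of $[jm,(j+1)m]$ multiplies $N_m$ by at most $\exp(C+Ce^{-j/8}B)$. The product of these factors over $j<t_1/m$ is at most $e^{C(1+B)}$.

*After $t_1$.* Here $\|H(z_t)-H(y^*)\|\le\mu/6$. Use the norm

$$\|(e,\dot e)\|_*^2=\tfrac12\langle e,H(y^*)e\rangle+\tfrac\mu2\|e+(\sqrt\kappa-1)\dot e\|^2 .$$

By Lemma 4 applied to a quadratic, step (3) with $H(y^*)$ in place of $H(z_t)$ multiplies this norm by at most $1-1/(2\sqrt\kappa)$. The true step adds a vector $(b,b)$. By (4),

$$\|(b,b)\|_*\le\|b\|\le\frac\mu6\|e+\beta\dot e\|\le\frac{\sqrt2}{6\sqrt\kappa}\|(e,\dot e)\|_* .$$

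So each true step multiplies the norm by at most $1-1/(4\sqrt\kappa)$.

Both norms are equivalent to the Euclidean norm within powers of $\kappa$. Since $t_1/\sqrt\kappa\le C(1+B)$, the solution operator of (3) from any time $s$ to any time $t\ge s$ has norm at most

$$\kappa^C\exp\Big(CB-\frac{t-s}{4\sqrt\kappa}\Big).$$

Implicit differentiation gives $H(y^*)J_*+\partial_x\nabla_yg(x,y^*)=0$. Hence $\|J_*\|\le\kappa$ and $\|R_t\|\le(\rho\kappa+\tau)\|z_t-y^*\|$. Summing the contributions of $E_0$ and the $R_t$ in Proposition 1, and using (19), gives

$$\|E_D\|\le\kappa^C\exp\Big(CB-\frac D{4\sqrt\kappa}\Big).$$

The upper bound on $\mathcal E(D)$ now follows from

$$\|\widehat\nabla_D\Phi(x)-\nabla\Phi(x)\|\le M\|E_D\|+(1+\kappa)\|y_D-y^*\| .$$

This yields

$$D^*(\delta)\le C\sqrt\kappa\,\big(B+\log(\kappa/\delta)\big).\tag{20}$$

Conversely, suppose that $\mathcal E(D)\le\delta$, where $\delta$ is below a small constant. Then (11) forces $D\ge3\kappa/T\ge3T$, so Lemma 9 applies and gives

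$$D^*(\delta)\ge c\sqrt\kappa\,\big(B+\log(1/\delta)\big).\tag{21}$$

For $\delta\le c/\kappa$, the bounds (20) and (21) have the same order. ∎

### D.2 Proof of Corollary 1

For $\Delta=1$, we have $B=T^{7/8}=\Theta(\kappa^{7/16})$, which dominates $\log\kappa$. The first two claims follow from Theorem 1, (20) and (21).

The condition $\|y_0-y^*\|\le1$ implies a gap of at most $1/2$, so the upper bounds carry over. For the lower bounds, we build a carrier that starts near its minimizer and is set in motion by a short push.

Take $n=\lceil\Lambda T^{1/8}\rceil$, so that $\omega=T^{-1/2}$ for large $\kappa$. Take the frequencies of Lemma 8 for the phase that gives $X_t=R^t\sin t\theta$. In $\mathbb R^{m+1}$, put $b=(m^{-1/2},\dots,m^{-1/2},2)$ and

$$h(\xi)=\frac12\sum_{i\le m}\lambda_i\xi_i^2+\frac\mu2\xi_{m+1}^2+\psi_1(\langle b,\xi\rangle),\qquad A=\tfrac12\operatorname{diag}(\lambda_1,\dots,\lambda_m,0).$$

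Here $\psi_1$ is the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi_1''(d)=\rho_1\min\{d,1\}$ for $d\ge0$. For a small constant $\rho_1>0$, this is a carrier. Start at $\xi_0=b/3$, which has norm less than $1$.

Let $F_t=\psi_1'(\langle b,z_t\rangle)\ge0$, and note that $F_0$ is a positive constant. Since $\beta=\beta_*$, we have $R(\theta)=q\cos\theta$ and $\lambda(0)=\mu$. Set $\theta_{m+1}=0$. By linearity,

$$(z_t)_i=b_i\Big(\frac{p_t(\theta_i)}3-\sum_{j<t}F_jZ_{t-j}(\theta_i)\Big),\qquad Z_k(\theta)=\frac{R^k\sin((k+1)\theta)}{(1-\lambda(\theta))\sin\theta},$$

with limits taken at $\theta=0$.

We have $Z_k(0)\ge(k+1)q^k$, and $|Z_k(\theta_i)|\le2(k+1)q^k$ for $i\le m$. Therefore $\sum_ib_i^2Z_k(\theta_i)\ge2(k+1)q^k$. By (18), $|p_t(\theta_i)|\le Cq^t(1+t/\sqrt\kappa)$ for all $i$. Hence, for $t\ge1$,

$$\langle b,z_t\rangle\le q^t\big(C(1+t/\sqrt\kappa)-2F_0(t+1)\big).$$

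For large $\kappa$, it follows that $F_t\le C$ for all $t$, and that $F_t=0$ after a constant number of steps. So $F=\sum_tF_t=\Theta(1)$.

Since $\lambda_i=(1+O(\omega^2))\sin^2\theta_i$, we obtain, uniformly in $t\ge0$ and $i\le m$,

$$\sqrt{m\lambda_i}\,(z_t)_i=-F\,X_t(\theta_i)+O(\omega).$$

By Lemma 8, for large $\kappa$ condition (13) holds with $S=T$, $\varrho=cF\omega n$ and an absolute $c_0$. Also $n^3\varrho\ge c\Lambda^4$, so (12) holds for large $\Lambda$. Lemma 7 gives error at least $c\exp(cT^{7/8}-3DT/\kappa)$ for $D\ge3T$. The problem behind (11) starts at its minimizer, so the proof of (21) applies unchanged. ∎

### D.3 Proof of Corollary 2

By (20) and (21), the stated depth bound holds if and only if $B(T,\Delta)=O(\log\kappa)$. This excludes $\Delta\ge T^{-3}$, where $B\ge\sqrt T$. For smaller $\Delta$ we have $B=T\Delta^{1/6}$, and the condition becomes $\Delta=O(\kappa^{-3}\log^6\kappa)$. ∎

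## E Proof of Theorem 2

Suppose that $\mathcal E(D)\le\delta$, where $\delta$ is below a small constant. By (11), $D\ge3\kappa/T$. Lemma 9 then gives $D\ge c\frac\kappa T(T^{7/8}+\log\frac1\delta)$. It remains to obtain the middle term of the theorem.

For a large constant $\Lambda$, put

$$S=\min\Big\{\frac\kappa T,\ \Big(\frac T{2\Lambda^2}\Big)^4\Big\}.$$

The middle term is $\Theta(S^{3/4})$. If $S<\Lambda T$, it is $O(T^{7/8})$ and we are done. Otherwise, take the scalar carrier

$$h(\xi)=\frac\lambda2\xi^2,\qquad\lambda=\frac2{TS}\ge2\mu,\qquad A=\frac\lambda2,\qquad\xi_0=\sqrt{2/\lambda}.$$

It has $h(\xi_0)=1$ and $\|\xi_0\|_A=1$. Its characteristic roots $q_1,q_2$ satisfy

$$(1-q_1)(1-q_2)=\lambda\le\frac2{\Lambda T^2},\qquad(1-q_1)+(1-q_2)=\frac1T+(1+\beta)\lambda .$$

For large $\Lambda$, they are therefore real and positive, with $1-q_1=\Theta(1/S)$ and $q_1-q_2=\Theta(1/T)$. Solving the recurrence gives

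$$v_t=-\lambda\xi_0\,\frac{q_1^t-q_2^t}{q_1-q_2},\qquad z_{t+1}-z_t=\frac{v_{t+2}}{1-\lambda}.$$

So $z_t$ is decreasing. Its increments have $A$-norm at most $C/S$ for all $t$, and at least $c/S$ for $t\in[S/2,3S]$, with absolute constants.

Take $n=\lceil\Lambda S^{1/4}\rceil$, so that $\Lambda n\le T$. Then (13) holds with $\varrho=cn/S$ and an absolute $c_0$. Also $n^3\varrho\ge c\Lambda^4$ and $n^2\|A\|\le1$, so (12) holds. Since $D\ge3S$, Lemma 7 gives

$$\delta\ge c\exp\big(cS^{3/4}-3DT/\kappa\big).$$

Hence $D\ge c\frac\kappa TS^{3/4}$. ∎

## F Proof of Theorem 3

Suppose that the $k$-th inner loop starts with gap at most $\kappa^{-3}$. Since $B(T,\kappa^{-3})\le1$, Theorem 1, (19) and the choice of $D$ give

$$\|\widehat\nabla_D\Phi(x_k)-\nabla\Phi(x_k)\|\le\frac{\sqrt\epsilon}2,\qquad\|\nabla_yg(x_k,y_D)\|\le\frac1{2\kappa^2}.$$

We have $\|\nabla\Phi\|\le M(1+\kappa)$, so our choice of $L_\Phi$ ensures $\|x_{k+1}-x_k\|\le1/(2\kappa^2)$. Thus $\|\nabla_yg(x_{k+1},y_D)\|\le\kappa^{-2}$. By strong convexity, the next inner loop starts with gap at most $\kappa^{-3}/2$. This closes the induction.

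Smoothness of $\Phi$ and Young's inequality give

$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{\|\nabla\Phi(x_k)\|^2}{16L_\Phi}+\frac{3\|\widehat\nabla_D\Phi(x_k)-\nabla\Phi(x_k)\|^2}{16L_\Phi}.$$

Summing over $k$ proves the stated bound. Each outer iteration uses $O(1)$ gradients of $f$ and $O(D)$ calls of each other kind, which gives the complexities. ∎
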